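# CONVERGENCE OF THE WHOLE SEQUENCE OF A DESCENT MEMORY GRADIENT METHOD ON QUASICONVEX FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract** Sun and Bai introduced a memory gradient method with a parameter $t\ge1$ and showed that its cluster points are stationary. We study the unchanged method for continuously differentiable functions on a Hilbert space, assuming that its scaling matrices are bounded and uniformly positive definite. We prove three results. 1) If the function is quasiconvex and has a minimizer, then the whole sequence converges to a stationary point (weakly in infinite dimension). No growth condition, bounded level set or Lipschitz gradient is needed. 2) This fails in $R^2$ for every $0<t<1$, although sufficient descent and the angle property still hold. 3) If the function is convex, has a minimizer and has a Lipschitz gradient, then the error in the function value is $o(1/k)$, and an $O(1/k)$ bound holds with a constant independent of the dimension. Results 1) and 3) also hold for conjugate gradient methods that use the same line search and have $\beta_k\ge0$, $\|d_k\|=O(\|g_k\|)$ and sufficient descent constant $c>1/2$. Result 1) fails for $c=1/2$.

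**Key words** Convergence of iterates, global convergence, memory gradient method, quasiconvex function.

## 1 Introduction

We consider the problem

$$\min f(x),\qquad x\in E, \tag{1}$$

where $E$ is $R^n$ or any real Hilbert space, with inner product $x^\top y$, and $f$ has gradient $g$. A line search method computes

$$x_{k+1}=x_k+\alpha_kd_k, \tag{2}$$

and we write $f_k=f(x_k)$ and $g_k=g(x_k)$. Conjugate gradient methods take $d_1=-g_1$ and

$$d_k=-g_k+\beta_kd_{k-1},\qquad k\ge2. \tag{3}$$

Their analysis commonly rests on the sufficient descent condition

$$g_k^\top d_k\le-c\|g_k\|^2 \tag{4}$$

and on the angle property

$$-g_k^\top d_k\ge\tau\|g_k\|\,\|d_k\|, \tag{5}$$

where $c,\tau>0$. Building on Cheng [2] and on Wei, Yao and Liu [3], Sun and Bai [1] designed a memory gradient method for which (4) and (5) hold whatever the line search. Their main theorem says that every cluster point is stationary. It does not say that a cluster point exists, or that there is only one. They obtain convergence of $\{x_k\}$ and a rate only for uniformly convex, twice continuously differentiable functions.

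Convergence of the whole sequence is known in several other settings.

- For steepest descent with an Armijo search, it was proved for convex functions by Burachik, Graña Drummond, Iusem and Svaiter [4]. Kiwiel and Murty [5] proved it for continuously differentiable quasiconvex functions on $R^n$. Their theorem is the closest predecessor of ours.
- Cristofari [6] recently obtained it on pseudoconvex functions for regularized methods whose matrices are chosen to give variable metric quasi-Fejér monotonicity.
- For general directions satisfying (5), the theorems of Absil, Mahony and Andrews [7] and of Gonzaga [8] require analyticity and a growth condition, respectively. Convexity does not imply the Łojasiewicz-type inequality behind [7], as shown in [9]. With exact line search, even steepest descent may have divergent iterates on a smooth convex function [10].
- The path length bounds in [11, 12] treat gradient and proximal gradient steps. For general convex functions they depend on the dimension.
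- For inertial methods, Alvarez and Attouch [13] require the coefficient of $x_k-x_{k-1}$ to stay below a constant less than one. Goudou and Munier [14] treat the heavy ball differential equation for quasiconvex functions.

These results do not cover the method of [1] on general convex or quasiconvex functions. Its directions can stay far from $-g_k$, and it imposes no bound on its inertial coefficient $\alpha_k\beta_k/\alpha_{k-1}$. Moreover, (4) and (5) cannot settle the question. Section 4 shows that they allow the iterates to escape to infinity on a quasiconvex function in the plane, and on a convex quadratic in $\ell^2$, although minimizers exist.

In this paper we settle the question under the bounds on the scaling matrices that [1] uses for its later theorems. *The iterates converge, weakly in infinite dimension, on every continuously differentiable quasiconvex function with a minimizer if and only if $t\ge1$* (Theorems 3.1 and 4.1). The positive part holds for a class of two-term directions that also contains restarted forms of the classical conjugate gradient methods. We know of no earlier theorem of this kind for such methods. For convex functions with a minimizer and a Lipschitz gradient we also obtain a rate that does not involve the dimension or the size of a level set (Theorem 3.2). This rate has the order of steepest descent, and faster rates are available for methods that switch to accelerated steps [15].

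The proof follows the quasi-Fejér approach of [4, 5] and uses a scalar recursion in the spirit of [13]. The device of inscribing a ball in a level set comes from the theory of quasiconvex subgradient methods, see [16]. The new ingredients are the memory condition (10) and Lemma 3.3. That lemma controls the memory even when it is not contracted by a fixed factor, which is the situation at $t=1$.

Section 2 describes the methods. Section 3 proves convergence and the rate. Section 4 gives the counterexamples, and Section 5 concludes.

## 2 The Memory Gradient Method

We use two assumptions.

H1) $f:E\to R$ is continuously differentiable.

H2) The $Q_k$ are self-adjoint, and there are $\lambda_{\max}\ge\lambda_{\min}>0$ such that $\lambda_{\min}\|x\|^2\le x^\top Q_kx\le\lambda_{\max}\|x\|^2$ for all $x$ and $k$.

Assumption H2) covers the choice $Q_k=I$ made in the experiments of [1]. Example 4.2 shows that neither bound can be omitted. Recall that $f$ is *quasiconvex* on a convex set if it never exceeds $\max\{f(x),f(y)\}$ on a segment $[x,y]$ in that set.

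**Algorithm 1** (Sun and Bai [1])

**Step 0** Choose $x_1\in E$, $t>0$ and $\gamma,\rho\in(0,1)$. Put $k=1$.

**Step 1** Stop if $g_k=0$.

**Step 2** Put $d_1=-g_1$ and, for $k\ge2$,

$$d_k=-\Big(1+\beta_k\frac{g_k^\top d_{k-1}}{\|g_k\|^2}\Big)g_k+\beta_kd_{k-1},\qquad
\beta_k=\frac{g_k^\top\big(g_k-\frac{\|g_k\|}{\|g_{k-1}\|}g_{k-1}\big)}{|g_k^\top d_{k-1}|+t\|g_k\|\,\|d_{k-1}\|}. \tag{6}$$

**Step 3** Put $s_k=-g_k^\top d_k/(d_k^\top Q_kd_k)$. Take for $\alpha_k$ the first $\alpha$ among $s_k,\rho s_k,\rho^2s_k,\dots$ with

$$f(x_k+\alpha d_k)\le f_k+\gamma\alpha g_k^\top d_k. \tag{7}$$

Compute $x_{k+1}$ by (2), increase $k$ by one and return to Step 1.

In [1] the parameter is restricted to $t\ge1$. We allow $t>0$ in order to show that this restriction is sharp. Define

$$e_k=\frac{g_k}{\|g_k\|},\qquad u_k=\frac{d_k}{\|d_k\|},\qquad \cos\theta_k=-e_k^\top u_k,\qquad \ell_k=\|x_{k+1}-x_k\|.$$

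With

$$\zeta_k=e_k^\top u_{k-1},\qquad p_k=\frac{1-e_k^\top e_{k-1}}{t+|\zeta_k|},\qquad a_k=1+p_k\zeta_k, \tag{8}$$

formula (6) becomes

$$\frac{d_k}{\|g_k\|}=-a_ke_k+p_ku_{k-1}=-e_k+p_k(u_{k-1}-\zeta_ke_k). \tag{9}$$

**Remark 2.1** The last vector in (9) is orthogonal to $e_k$. Hence $g_k^\top d_k=-\|g_k\|^2$ and $\tan^2\theta_k=p_k^2(1-\zeta_k^2)\le4/t^2$. So (4) and (5) hold for every $t>0$.

We carry out the analysis for a larger class of methods.

**Algorithm 2** Fix $\nu\in(0,1]$. Proceed as in Algorithm 1, but for $k\ge2$ let $d_k$ be any nonzero vector such that

$$u_k=-w_ke_k+r_ku_{k-1},\qquad w_k\ge\nu,\qquad 0\le r_k\le\sqrt{1-\nu\sin^2\theta_k}. \tag{10}$$

Thus the old direction must be damped in proportion to $\sin^2\theta_k$. The factor $r_k$ may be arbitrarily close to one.

## 3 Global Convergence and Convergence Rate

In this section H1) and H2) hold, and we suppose that the algorithm does not stop. We put $\mu=\gamma\lambda_{\min}$, $f_\infty=\lim f_k$ and $a^+=\max\{a,0\}$.

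**Lemma 3.1** *The following methods are instances of Algorithm 2.*

1) *Algorithm 1 with $t\ge1$, for $\nu=1/9$.*

2) *Method (3) with Step 3, provided that $\beta_k\ge0$, that $\|d_k\|\le C\|g_k\|$ with $C\ge1$, and that (4) holds with $c>1/2$. Here $\nu=\min\{1/C,(2c-1)/C^2\}$.*

*Proof* 1) By (9), $w_k=a_k\cos\theta_k$ and $r_k=p_k\cos\theta_k\ge0$. By Remark 2.1, $\cos\theta_k\ge1/\sqrt5$.

If $\zeta_k\ge0$, then $a_k\ge1$. If $\zeta_k<0$, then

$$a_k=\frac{t-(e_k^\top e_{k-1})(e_k^\top u_{k-1})}{t+|\zeta_k|}.$$

Since $e_{k-1}^\top u_{k-1}<0$, we have

$$4(e_k^\top e_{k-1})(e_k^\top u_{k-1})\le\big(e_k^\top(e_{k-1}+u_{k-1})\big)^2\le\|e_{k-1}+u_{k-1}\|^2\le2.$$

Hence $a_k\ge(t-\frac12)/(t+1)\ge\frac14$. In both cases $w_k\ge1/(4\sqrt5)>1/9$.

Next, $p_k\le2/(1+|\zeta_k|)$ and $1+3\zeta_k^2\le(1+|\zeta_k|)^2$. Therefore $p_k^2(1+3\zeta_k^2)\le4$, which can be written as

$$1-p_k^2\zeta_k^2\ge\tfrac14p_k^2(1-\zeta_k^2)=\tfrac14\tan^2\theta_k.$$

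Using $\cos^{-2}\theta_k=1+p_k^2(1-\zeta_k^2)$, we obtain

$$1-r_k^2=(1-p_k^2\zeta_k^2)\cos^2\theta_k\ge\tfrac14\sin^2\theta_k.$$

2) Here $w_k=\|g_k\|/\|d_k\|\ge1/C$. Squaring $d_k+g_k=\beta_kd_{k-1}$, as in [17], gives

$$r_k^2\|d_k\|^2=\|d_k\|^2+2g_k^\top d_k+\|g_k\|^2\le\Big(1-\frac{2c-1}{C^2}\Big)\|d_k\|^2.\qquad∎$$

**Remark 3.1** Fix $1/2<c\le1\le C$. Any nonnegative formula for $\beta_k$ falls under part 2) if we reset $d_k=-g_k$ whenever (4) or the bound $\|d_k\|\le C\|g_k\|$ fails. Examples are the Fletcher–Reeves formula and the truncated Polak–Ribière–Polyak formula. Restart tests of this type were studied for their complexity in [18].

The next lemma collects standard facts about the line search.

**Lemma 3.2** *Algorithm 2 is well defined, $\cos\theta_k\ge\nu/2$, and*

$$f_k-f_{k+1}\ge\mu\ell_k^2,\qquad f_k-f_{k+1}\ge\tfrac12\gamma\nu\|g_k\|\ell_k. \tag{11}$$

*Moreover, either $\ell_k\ge\nu\|g_k\|/(2\lambda_{\max})$, or there is a point $\xi_k$ with*

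$$\|\xi_k-x_k\|\le\ell_k/\rho,\qquad\|g(\xi_k)-g_k\|\ge\tfrac12(1-\gamma)\nu\|g_k\|. \tag{12}$$

*Proof* We have $\theta_1=0$. For $k\ge2$,

$$1\ge r_k^2=\|u_k+w_ke_k\|^2=1-2w_k\cos\theta_k+w_k^2,$$

so $\cos\theta_k\ge w_k/2\ge\nu/2$. In particular $d_k$ is a descent direction, and Step 3 terminates.

By (7), $f_k-f_{k+1}\ge\gamma\ell_k\|g_k\|\cos\theta_k$. The first trial step has length $\|g_k\|\cos\theta_k/(u_k^\top Q_ku_k)$, so $\|g_k\|\cos\theta_k\ge\lambda_{\min}\ell_k$. This proves (11).

If the first trial is accepted, then $\ell_k\ge\nu\|g_k\|/(2\lambda_{\max})$. Otherwise the step of length $\ell_k/\rho$ violates (7). The mean value theorem then gives a point $\xi_k$ on that step with $g(\xi_k)^\top u_k>\gamma g_k^\top u_k$, and (12) follows. ∎

When $f_\infty$ is finite, put $D_k=(f_k-f_\infty)/\mu$. Then $D_k>0$, $D_k\downarrow0$ and $\ell_k^2\le D_k-D_{k+1}$. Consequently

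$$\sum_{k\ge j}\frac{\ell_k^2}{D_k^{2/3}}\le\sum_{k\ge j}\frac{D_k-D_{k+1}}{D_k^{2/3}}\le\int_0^{D_j}s^{-2/3}\,ds=3D_j^{1/3}. \tag{13}$$

For a point $z\in E$, put $P_k=u_k^\top(x_k-z)$. From (2) and (10) we get the identities

$$\|x_{k+1}-z\|^2=\|x_k-z\|^2+2\ell_kP_k+\ell_k^2, \tag{14}$$

$$P_k=r_k(P_{k-1}+\ell_{k-1})-w_ke_k^\top(x_k-z),\qquad k\ge2. \tag{15}$$

Suppose that $f$ is quasiconvex on a convex set containing $x_k$ and the closed ball $B(z,b)$. Then

$$f\le f_k\ \text{ on }B(z,b)\quad\Longrightarrow\quad e_k^\top(x_k-z)\ge b. \tag{16}$$

Indeed, $f\le f_k$ on the segment from $x_k$ to $z+be_k$, so $g_k^\top(z+be_k-x_k)\le0$.

The following lemma is the main estimate of the paper.

**Lemma 3.3** *Let $f_\infty$ be finite. Suppose that $z\in E$, $j\ge1$ and $\Lambda>0$ satisfy*

(a) *$f$ is quasiconvex on $B(z,\Lambda)$;*

(b) *$f(z+y)\le f_\infty+\mu\Lambda\|y\|$ whenever $\|y\|\le D_j/\Lambda$;*

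(c) *$2\|x_j-z\|^2\le\Lambda^2$ and $(24/\nu)^3D_j\le\Lambda^2$.*

*Then $\|x_k-z\|\le\Lambda$ for all $k\ge j$, the series $\sum_k\ell_kP_k^+$ and $\sum_k\ell_{k+1}P_k^+$ converge, and $\lim_k\|x_k-z\|$ exists.*

*Proof* Let $K\ge j$ and assume that $\|x_k-z\|\le\Lambda$ for $j\le k\le K$. By (c), this is true for $K=j$. We shall prove that $\|x_{K+1}-z\|\le\Lambda$.

Let $j\le k\le K$. By (b), $f\le f_\infty+\mu D_k=f_k$ on $B(z,D_k/\Lambda)$. By (c), this ball lies in $B(z,\Lambda)$. Hence (16) gives

$$e_k^\top(x_k-z)\ge D_k/\Lambda. \tag{17}$$

The component of $u_k$ along $e_k$ is $-\cos\theta_k\,e_k$. By (17), its contribution to $P_k$ is negative. The orthogonal component has norm $\sin\theta_k$. Therefore

$$P_k^+\le\Lambda\sin\theta_k. \tag{18}$$

Now let $j<k\le K$ and suppose that $P_k>0$. By (15) and (17),

$$P_k+\nu D_k/\Lambda\le r_k(P_{k-1}^++\ell_{k-1}).$$

Thus $r_k>0$. By (10) and (18),

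$$\frac1{r_k}\ge1+\frac\nu2\sin^2\theta_k\ge1+\frac{\nu P_k^2}{2\Lambda^2}.$$

It follows that

$$P_k+\frac{\nu P_k^3}{2\Lambda^2}+\frac{\nu D_k}{\Lambda}\le P_{k-1}^++\ell_{k-1}. \tag{19}$$

Write $\delta=D_{k-1}-D_k$. The arithmetic–geometric mean inequality and the bound $\nu^2D_{k-1}\le\Lambda^2$ give

$$\ell_{k-1}\le\sqrt\delta\le\frac{\nu(D_k+\delta)}{2\Lambda}+\frac{\Lambda\delta}{2\nu D_{k-1}}\le\frac{\nu D_k}{2\Lambda}+\frac{\Lambda\delta}{\nu D_{k-1}}.$$

Insert this in (19), and apply $A+B\ge A^{2/3}B^{1/3}$ with $A=P_k^3/\Lambda^2$ and $B=D_k/\Lambda$. We obtain

$$P_k^++\frac\nu2\Lambda^{-5/3}D_k^{1/3}(P_k^+)^2\le P_{k-1}^++\frac\Lambda\nu\cdot\frac{D_{k-1}-D_k}{D_{k-1}}. \tag{20}$$

If $P_k\le0$, the left side of (20) is zero. So (20) holds for all $j<k\le K$.

Multiply the left side of (20) by $D_k^{1/3}$ and the right side by the larger number $D_{k-1}^{1/3}$, and sum over $k$. The terms $D_k^{1/3}P_k^+$ telescope. By (13) and $P_j^+\le\Lambda$,

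$$\frac\nu2\Lambda^{-5/3}\sum_{k=j+1}^KD_k^{2/3}(P_k^+)^2\le\Big(\Lambda+\frac{3\Lambda}\nu\Big)D_j^{1/3}\le\frac{4\Lambda}{\nu}D_j^{1/3}.$$

Since also $D_j^{2/3}(P_j^+)^2\le\Lambda^{8/3}D_j^{1/3}$, we have

$$\sum_{k=j}^KD_k^{2/3}(P_k^+)^2\le9\nu^{-2}\Lambda^{8/3}D_j^{1/3}.$$

The Cauchy–Schwarz inequality and (13) now yield

$$\sum_{k=j}^K\ell_kP_k^+\le3\sqrt3\,\nu^{-1}\Lambda^{4/3}D_j^{1/3}. \tag{21}$$

The same bound holds with $\ell_{k+1}$ in place of $\ell_k$, because $D_{k+1}\le D_k$. Finally, by (14), (21) and (c),

$$\|x_{K+1}-z\|^2\le\frac{\Lambda^2}2+D_j+\frac{6\sqrt3}{\nu}\Lambda^{4/3}D_j^{1/3}\le\frac{\Lambda^2}2+\frac{12}\nu\Lambda^{4/3}D_j^{1/3}\le\Lambda^2.$$

This closes the induction. Hence (21) holds for all $K$, and both series converge. By (14), the increments of $\|x_k-z\|^2$ are bounded above by a summable sequence, so $\|x_k-z\|$ converges. ∎

We can now prove the main theorem. Its first assertion is the conclusion of [1, Theorem 3.1] and is proved by the classical argument.

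**Theorem 3.1** *Assume* H1) *and* H2). *Let $\{x_k\}$ be an infinite sequence generated by Algorithm 1 with $t\ge1$, or more generally by Algorithm 2.*

1) *Every cluster point $\bar x$ in the norm topology is stationary. If $f$ is quasiconvex on some ball centered at $\bar x$, then $\|x_k-\bar x\|\to0$.*

2) *If $f$ is quasiconvex on $E$, then exactly one of the following occurs:*

(i) *$\{x_k\}$ converges weakly to a global minimizer, and $f_k\to\min f$;*

(ii) *$\sum_k\ell_k<\infty$, and $\{x_k\}$ converges in norm to a stationary point that is not a global minimizer;*

(iii) *$f$ has no minimizer, $f_k\to\inf f$ and $\|x_k\|\to\infty$.*

*In particular, if $E=R^n$ and $f$ is quasiconvex with a minimizer, then the whole sequence converges to a stationary point. If $f$ is convex, case* (ii) *does not occur.*

*Proof* 1) We have $f_\infty=f(\bar x)$, so $\ell_k\to0$ by (11). Suppose that $g(\bar x)\ne0$. Along a subsequence converging to $\bar x$, the first alternative in Lemma 3.2 eventually fails, so (12) holds. There $\xi_k\to\bar x$, and (12) contradicts the continuity of $g$. Hence $g(\bar x)=0$.

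Let $f$ be quasiconvex on $B(\bar x,\Lambda)$. Since $g(\bar x)=0$, there is $b>0$ such that

$$f(\bar x+y)\le f_\infty+\mu\Lambda\|y\|\qquad\text{for }\|y\|\le b.$$

Choose $j$ so far along the subsequence that $D_j\le b\Lambda$ and that (c) holds with $z=\bar x$. By Lemma 3.3, $\|x_k-\bar x\|$ has a limit, and this limit must be zero.

2) The level sets of $f$ are closed and convex, hence weakly closed. Every weak cluster point $\bar x$ therefore satisfies $f(\bar x)\le f_\infty$. We distinguish three cases.

Suppose first that $f_\infty=\inf f$ and that the infimum is attained. Let $z$ be any minimizer. Since $g(z)=0$, the hypotheses of Lemma 3.3 hold with $j=1$ and all sufficiently large $\Lambda$. So the sequence is bounded, $\lim\|x_k-z\|$ exists for every minimizer $z$, and all weak cluster points are minimizers.

We finish with Opial's argument [19]. Let $z$ and $z'$ be two weak cluster points. Then $\|x_k-z\|^2-\|x_k-z'\|^2$ converges, so $x_k^\top(z-z')$ converges. Passing to the two subsequences gives $\|z-z'\|^2=0$. This is case (i).

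Suppose next that $f_\infty>\inf f$. Then $\ell_k\to0$, and $f\le f_\infty$ on some ball $B(z,b)$ with $b>0$. Put $Y_k=(P_k+\ell_k)^+$. By (15) and (16),

$$P_k\le Y_{k-1}-\nu b.$$

For large $k$ we have $\ell_k\le\nu b/2$, and therefore $Y_k\le(Y_{k-1}-\nu b/2)^+$. Hence, for all large $k$, $Y_{k-1}=0$ and $P_k\le-\nu b$. By (14),

$$\|x_{k+1}-z\|^2\le\|x_k-z\|^2-\nu b\,\ell_k$$

for these $k$. So $\sum\ell_k<\infty$. The limit is stationary by part 1), and its value is $f_\infty>\inf f$. This is case (ii).

Suppose finally that $f_\infty=\inf f$ and that the infimum is not attained. Then there is no weak cluster point, so there is no bounded subsequence. This is case (iii). ∎

For the rate we add the following assumption.

H3) $f$ has a minimizer $x^*$, and $g$ is Lipschitz continuous on $E$ with constant $L>0$.

Put $f^*=f(x^*)$ and

$$\chi=\frac L{2\mu},\qquad M=\max\Big\{2,\ \Big(\frac{24}\nu\Big)^3\chi,\ \chi^2\Big\},\qquad\sigma=\frac\nu2\min\Big\{\frac1{\lambda_{\max}},\frac{\rho(1-\gamma)}L\Big\}.$$

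None of these constants depends on the dimension.

**Theorem 3.2** *Assume* H1)–H3), *and let $\{x_k\}$ be as in Theorem 3.1. If $f$ is quasiconvex, then*

$$\|x_k-x^*\|^2\le M\|x_1-x^*\|^2\qquad\text{for all }k. \tag{22}$$

*If $f$ is convex, then moreover*

$$f_{k+1}-f^*\le\frac{2M\|x_1-x^*\|^2}{\gamma\nu\sigma k},\qquad f_k-f^*=o(1/k),\qquad\min_{i\le k}\|g_i\|=o(1/k). \tag{23}$$

*Proof* Take $z=x^*$, $j=1$ and $\Lambda^2=M\|x_1-x^*\|^2$. We have $f(z+y)\le f^*+L\|y\|^2/2$ and $f^*\le f_\infty$. Hence $D_1\le\chi\|x_1-x^*\|^2$, and (c) holds. Also $\chi D_1\le\Lambda^2$. So $\|y\|\le D_1/\Lambda$ implies $L\|y\|/2\le\mu\Lambda$, which gives (b). Lemma 3.3 proves (22).

Let $f$ be convex, and put $\Delta_k=f_k-f^*>0$. Lemma 3.2 and H3) give $\ell_k\ge\sigma\|g_k\|$. Thus, by (11) and convexity,

$$\Delta_k-\Delta_{k+1}\ge\tfrac12\gamma\nu\sigma\|g_k\|^2,\qquad\Delta_k\le g_k^\top(x_k-z)\le\Lambda\|g_k\|. \tag{24}$$

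It follows that

$$\frac1{\Delta_{k+1}}-\frac1{\Delta_k}\ge\frac{\Delta_k-\Delta_{k+1}}{\Delta_k^2}\ge\frac{\gamma\nu\sigma}{2\Lambda^2}.$$

Summation proves the first assertion of (23).

By (15) and (24), $\nu\Delta_k/\|g_k\|\le P_{k-1}^++\ell_{k-1}-P_k$. Multiplying by $\ell_k\ge\sigma\|g_k\|$ and using (14), we obtain

$$\nu\sigma\Delta_k\le\ell_kP_{k-1}^++\ell_k\ell_{k-1}+\tfrac12\big(\ell_k^2+\|x_k-z\|^2-\|x_{k+1}-z\|^2\big).$$

The partial sums of the right side are bounded, by Lemma 3.3 and $\sum\ell_k^2\le D_1$. So $\sum\Delta_k<\infty$. Since $\Delta_k$ decreases, $k\Delta_k\to0$. Finally, (24) gives

$$k\min_{k\le i<2k}\|g_i\|^2\le\frac{2\Delta_k}{\gamma\nu\sigma}=o(1/k),$$

which proves the last assertion. ∎

**Remark 3.2** For Algorithm 1 with $t>1$, the constant is much smaller. If $r_k>0$, then

$$r_k^{-2}=1-\zeta_k^2+p_k^{-2}\ge1-\zeta_k^2+\tfrac14(t+|\zeta_k|)^2.$$

The last expression is concave in $|\zeta_k|\in[0,1]$, so its minimum is at an endpoint. Hence

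$$r_k\le q:=\max\Big\{\frac2{\sqrt{t^2+4}},\frac2{t+1}\Big\}<1.$$

Let $f$ be quasiconvex and $f(z)\le f_\infty$. Then $P_1^+=0$, and (15) gives $P_k^+\le\sum_{i<k}q^{k-i}\ell_i$. Thus $\sum\ell_kP_k^+\le qD_1/(1-q)$, and (14) yields

$$\|x_k-z\|^2\le\|x_1-z\|^2+\frac{1+q}{1-q}\cdot\frac{f_1-f_\infty}{\gamma\lambda_{\min}}.$$

This bound does not use H3). Under H3), it allows $M=1+\chi(1+q)/(1-q)$ in Theorem 3.2.

## 4 Counterexamples

We first show that the thresholds $t\ge1$ and $c>1/2$ in Lemma 3.1 are exactly those needed for Theorem 3.1 2).

**Theorem 4.1** *Let $0<t<1$. There are a quasiconvex function $f:R^2\to R$ and a starting point $x_1$ with the following properties.*

1) *The gradient is uniformly continuous, $f$ has minimizers, and every stationary point is a minimizer.*

2) *For $Q_k=I$ and all $\gamma,\rho\in(0,1)$, the iterates of Algorithm 1 satisfy $\|x_k\|\to\infty$.*

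3) *The same iterates are generated by a method (3) with Step 3 in which $\beta_k>0$, $\|d_k\|\le\|g_k\|/t$, and (4) holds with $c=1/2$.*

*Proof* Put $\theta=\arccos t$. The continuous function

$$\zeta\mapsto\frac{(1+\zeta)\sqrt{1-\zeta^2}}{t+\zeta}$$

equals $1/t>\tan\theta$ at $\zeta=0$, and equals $\frac12(1+t)\tan\theta<\tan\theta$ at $\zeta=t$. Fix $\zeta\in(0,t)$ at which it equals $\tan\theta$. Define

$$\eta_k=\frac1{k\ln(k+1)},\qquad m_1=\eta_1+\frac{\eta_2}\zeta,\qquad m_k=\frac{\eta_k+\eta_{k+1}}{t^2}\quad(k\ge2),$$

and put $A_k=m_k^2/(\eta_k-\eta_{k+1})$. Since $k\eta_k$ decreases, $\eta_k-\eta_{k+1}\ge\eta_k/(k+1)$. So $A_k\le4(k+1)\eta_k/t^4$ for $k\ge2$, and $A_k\to0$.

Define $\psi$ on $[0,\infty)$ as follows. It takes the value $m_k$ at $\eta_k$ and the value $2A_k$ at the midpoint of $[\eta_{k+1},\eta_k]$, and it is linear between consecutive nodes. Also $\psi(0)=0$, and $\psi=m_1$ on $[\eta_1,\infty)$. Then $\psi$ is continuous, and it is positive on $(0,\infty)$. Its primitive $\varphi(s)=\int_0^s\psi$ satisfies

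$$\varphi(\eta_k)-\varphi(\eta_{k+1})\ge A_k(\eta_k-\eta_{k+1})=m_k^2. \tag{25}$$

Let $\Gamma=[0,\infty)\times\{0\}$, and define

$$f(x)=\varphi(\operatorname{dist}(x,\Gamma)).$$

This is an increasing function of a convex function, so it is quasiconvex. Let $\pi$ denote the projection onto $\Gamma$. Then $g(x)=\Psi(x-\pi x)$, where $\Psi(v)=\psi(\|v\|)v/\|v\|$ and $\Psi(0)=0$. The map $\Psi$ is uniformly continuous and vanishes only at $0$, and $x\mapsto x-\pi x$ is Lipschitz. This proves 1).

Let $v=(\sqrt{1-\zeta^2},\zeta)$ and $x_1=-\eta_1v$. Then $\pi x_1=0$, $d_1=m_1v$ and $s_1=1$. The trial point is $(\eta_2/\zeta)v$, which is at distance $\eta_2$ from $\Gamma$. It is accepted by (25).

We claim that, for $k\ge2$,

$$x_k=(y_k,(-1)^k\eta_k)\ \text{ with }y_k>0,\qquad d_k=m_k(\tan\theta,-(-1)^k). \tag{26}$$

For $k=2$ we have $e_2=(0,1)$, $\zeta_2=\zeta$ and $p_2=(1+\zeta)/(t+\zeta)$. So (26) follows from (9) and the choice of $\zeta$.

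Assume (26) for some $k\ge2$. Then $g_k=(0,(-1)^km_k)$ and $s_k=\cos^2\theta=t^2$. The trial point is

$$\big(y_k+(\eta_k+\eta_{k+1})\tan\theta,\ (-1)^{k+1}\eta_{k+1}\big).$$

It is accepted, because (25) gives a decrease of at least $m_k^2\ge\gamma s_k\|g_k\|^2$. At this point $e_{k+1}=-e_k$, $\zeta_{k+1}=t$ and $p_{k+1}=1/t$. By (9), the first component of $d_{k+1}/m_{k+1}$ is $\sin\theta/t=\tan\theta$. This proves (26) for $k+1$.

Since $\sum\eta_k=\infty$, we get $y_k\to\infty$. This proves 2).

For 3), put $a_1=1$. Along the sequence just constructed, (8) gives

$$a_2=1+\frac{\zeta+\zeta^2}{t+\zeta}\in(1,2),\qquad a_k=2\quad(k\ge3).$$

The vectors $d_k'=d_k/a_k$ satisfy (3) with the positive parameters $\beta_ka_{k-1}/a_k$. They also satisfy $g_k^\top d_k'\le-\|g_k\|^2/2$ and $\|d_k'\|\le\|g_k\|/t$. The step produced by Step 3 does not change when the direction is multiplied by a positive number, so the iterates are the same. ∎

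The next example shows that, even for convex quadratics, (4) and (5) imply neither convergence in Hilbert space nor a bound like (22).

**Example 4.1** On $\ell^2$, with coordinates $x^{(0)},x^{(1)},\dots$, let

$$f(x)=\frac12\sum_{i\ge1}4^{-i}(x^{(i)})^2,\qquad x_1=\big(0,1,\tfrac12,\tfrac13,\dots\big).$$

Take $d_k=-g_k+\|g_k\|(1,0,0,\dots)$, and use Step 3 with $Q_k=I$ and $\gamma\le15/16$. Then (4) and (5) hold with $c=1$ and $\tau=1/\sqrt2$. Since $L=1/4$, the trial step $s_k=1/2$ is always accepted.

For $i\ge1$ and $k\le4^i$,

$$x_k^{(i)}=\frac{(1-4^{-i}/2)^{k-1}}{i}\ge\frac1{2i},$$

so $\|g_k\|\ge4^{-i}/(2i)$. The steps with $4^{i-1}<k\le4^i$ therefore increase $x^{(0)}$ by at least $3/(16i)$. Hence $x_k^{(0)}\to\infty$, although $0$ is a minimizer. If we keep only the first $n$ coordinates, then $\|x_1\|$ is bounded independently of $n$, while $\sup_k\|x_k\|$ grows at least like $\ln n$.

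**Example 4.2** Both bounds in H2) are needed, already on $R$. There Algorithm 1 has $d_k=-g_k$ and $s_k=1/Q_k$.

For the upper bound, let $f(x)=x^2/2$, $x_1=1$, $Q_k=2^{k+1}$ and $\gamma\le7/8$. Every first trial is accepted, and $x_k\to\prod_{i\ge1}(1-2^{-i-1})\ne0$. The limit is not stationary. So some restriction on the growth of $Q_k$ must also be understood in [1, Theorem 3.1].

For the lower bound, define $\psi$ by interpolation as in Theorem 4.1, now with the value $8^{-k}$ at $2^{-k}$ and the value $6\cdot2^{-k}$ at the midpoint of $[2^{-k-1},2^{-k}]$, for $k\ge1$. Let $\varphi(s)=\int_0^s\psi$. The function $f(x)=\varphi((|x|-1)^+)$ is continuously differentiable and quasiconvex. Put

$$x_k=(-1)^k(1+2^{-k}),\qquad Q_k=8^{-k}/|x_{k+1}-x_k|\le1.$$

The first trial from $x_k$ is $x_{k+1}$. It is accepted, because

$$f_k-f_{k+1}\ge\tfrac32\,4^{-k}\ge3\cdot8^{-k}\ge\ell_k|g_k|.$$

This sequence has the two cluster points $\pm1$.

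## 5 Conclusions

With bounded, uniformly positive definite scaling matrices, the method of Sun and Bai converges as a whole sequence (weakly in infinite dimension) on every continuously differentiable quasiconvex function that has a minimizer. The range $t\ge1$ is exactly the range in which this is true. On convex functions with a minimizer and a Lipschitz gradient, the method has a rate that does not depend on the dimension. These properties come from the memory condition (10), and they do not follow from sufficient descent and the angle property alone.

Our results are theoretical, and we make no claim about numerical performance. Two questions remain. The function in Theorem 4.1 is not convex and its gradient is not Lipschitz, so it is open whether (22) survives for $t<1$ under those stronger assumptions. It is also open whether negative values of $\beta_k$, which arise in the untruncated Polak–Ribière–Polyak formula, can be allowed in Lemma 3.1 2) at the cost of a different condition in (10).

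## References

[1] M. Sun and Q. G. Bai, A new descent memory gradient method and its global convergence, *Journal of Systems Science and Complexity*, 2011, **24**: 784–794.

[2] W. Y. Cheng, A two-term PRP-based descent method, *Numerical Functional Analysis and Optimization*, 2007, **28**: 1217–1230.

[3] Z. X. Wei, S. W. Yao, and L. Y. Liu, The convergence properties of some new conjugate gradient methods, *Applied Mathematics and Computation*, 2006, **183**: 1341–1350.

[4] R. Burachik, L. M. Graña Drummond, A. N. Iusem, and B. F. Svaiter, Full convergence of the steepest descent method with inexact line searches, *Optimization*, 1995, **32**: 137–146.

[5] K. C. Kiwiel and K. Murty, Convergence of the steepest descent method for minimizing quasiconvex functions, *Journal of Optimization Theory and Applications*, 1996, **89**: 221–226.

[6] A. Cristofari, Full convergence of regularized methods for unconstrained optimization, *Optimization Online*, 2025.

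[7] P.-A. Absil, R. Mahony, and B. Andrews, Convergence of the iterates of descent methods for analytic cost functions, *SIAM Journal on Optimization*, 2005, **16**: 531–547.

[8] C. C. Gonzaga, On the iterate convergence of descent methods for convex optimization, *Optimization Online*, 2014.

[9] J. Bolte, A. Daniilidis, O. Ley, and L. Mazet, Characterizations of Łojasiewicz inequalities: Subgradient flows, talweg, convexity, *Transactions of the American Mathematical Society*, 2010, **362**: 3319–3363.

[10] J. Bolte and E. Pauwels, Curiosities and counterexamples in smooth convex optimization, *Mathematical Programming*, 2022, **195**: 553–603.

[11] C. Gupta, S. Balakrishnan, and A. Ramdas, Path length bounds for gradient descent and flow, arXiv:1908.01089.

[12] A. Böhm and A. Daniilidis, Ubiquitous algorithms in convex optimization generate self-contracted sequences, arXiv:2003.04201.

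[13] F. Alvarez and H. Attouch, An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping, *Set-Valued Analysis*, 2001, **9**: 3–11.

[14] X. Goudou and J. Munier, The gradient and heavy ball with friction dynamical systems: The quasiconvex case, *Mathematical Programming*, 2009, **116**: 173–191.

[15] S. Karimi and S. Vavasis, Nonlinear conjugate gradient for smooth convex functions, arXiv:2111.11613.

[16] K. C. Kiwiel, Convergence and efficiency of subgradient methods for quasiconvex minimization, *Mathematical Programming*, 2001, **90**: 1–25.

[17] Y. H. Dai and Y. X. Yuan, A nonlinear conjugate gradient method with a strong global convergence property, *SIAM Journal on Optimization*, 1999, **10**: 177–182.

[18] R. Chan-Renous-Legoubin and C. W. Royer, A nonlinear conjugate gradient method with complexity guarantees and its application to nonconvex regression, *EURO Journal on Computational Optimization*, 2022, **10**: 100044.

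[19] Z. Opial, Weak convergence of the sequence of successive approximations for nonexpansive mappings, *Bulletin of the American Mathematical Society*, 1967, **73**: 591–597.
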